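# A Short Proof of the Regret Bound for Long-Memory AutoRegressive Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In Long-Memory AutoRegressive Bandits, the learner observes an action-dependent autoregressive process through a fractional filter of unknown order $d$. Anonymous [2025] introduced the algorithm `ARLM-UCB` for this setting and bounded its regret by $T^{2d+1/2}$, up to logarithmic factors. In this work, we give a simpler proof that also yields the stronger rate $T^{d+1/2+o(1)}$. We show that the grid search returns $d$ exactly after $T^{o(1)}$ rounds. From then on the rewards are reconstructed without error, and the usual optimism argument applies. The proof requires that the grid contain $d$ and that the noise be nonzero. The original proof relies on both conditions, and we show that the theorem is false without either.

## 1 Introduction

Fractional differencing (Granger and Joyeux [1980], Hosking [1981]) is a standard model of slowly decaying temporal dependence. Anonymous [2025], henceforth *the source*, combined it with the autoregressive bandits of Bacchiocchi et al. [2024]. Its algorithm selects a differencing order from a grid, inverts the corresponding filter, and plays optimistically on the reconstructed rewards. Its main result, Theorem 4.2 there, bounds the regret of this algorithm.

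The original proof follows the reconstruction error through every step. It uses a drift criterion for geometric ergodicity, an iterated-logarithm rate from McAleer and Ling [2008], a Taylor expansion of the filter, a perturbation expansion of the inverse Gram matrix, and several lemmas of Bacchiocchi et al. [2024]. We avoid all of these by proving that the reconstruction error soon becomes zero.

### 1.1 Original Contribution

Our proof has three steps. First, a wrong order accumulates an excess loss that grows almost linearly, so the algorithm stops selecting it (Theorem 4.1). Second, the few samples collected before that time barely affect the ridge estimates (Theorem 4.2). Third, optimism gives regret $T^{d+1/2+o(1)}$ (Theorem 4.3). This rate is sublinear for every $d<1/2$, whereas the original one is sublinear only for $d<1/4$.

We import two concentration results: Azuma's inequality and the self-normalized inequality of Abbasi-Yadkori et al. [2011]. No lemma of the source is used. Appendix A is a complete proof for noise with a bounded density, which includes the Gaussian noise assumed in the original proof. Appendix B extends one lemma to all other nonzero subgaussian laws.

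### 1.2 Related Work

We know of no proof of the theorem besides the source's. That proof treats the rewards as a time-homogeneous Markov chain, although the actions depend on the whole history. We therefore establish the identification of $d$ directly, for arbitrary policies. Our last step is the optimism argument of Abbasi-Yadkori et al. [2011], combined with the regret recursion of Bacchiocchi et al. [2024].

That a discrete parameter can be recovered exactly is an old observation (Hammersley [1950]). Chatzikiriakos and Iannelli [2024] study it for finite families of linear systems with independent Gaussian inputs. Closest to Theorem 4.1 is the work of Zhang et al. [2026], who analyze a least-squares grid search for the fractional order of a Gaussian system without actions.

Several devices in the proof are borrowed. We use the be-the-leader inequality (Kalai and Vempala [2005]) and log-determinant accounting for recursive least squares (Lai and Wei [1982], Wei [1992]). Lemma 2.7 is a block small-ball condition in the spirit of Simchowitz et al. [2018]. Appendix B isolates the first terms of a bounded sequence with a Chebyshev polynomial, an idea from Borwein et al. [1999].

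## 2 Problem Formulation

In this section, we recall the setting (Section 2.1), the assumptions (Section 2.2), and the regret (Section 2.3). We then state two properties of the rewards (Section 2.4).

**Notation.** We write $[\![b]\!]=\{1,\dots,b\}$ and $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$. Asymptotic statements refer to $T\to\infty$, with the model, the grid, and the regularization parameter fixed. We write $f\lesssim g$ if $f\le C_Tg$ for a deterministic $C_T=T^{o(1)}$ that does not depend on the round or the action. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $T$.

### 2.1 Long-Memory Autoregressive Bandits

Let $B$ be the backshift operator, and let
$$(1-B)^h=\sum_{j\ge0}\psi_j(h)B^j,\qquad \psi_j(h)=\prod_{i=1}^j\frac{i-1-h}{i}.$$
At round $t$, the learner picks $u_t$ from a set $\mathcal U$ of $n$ actions and observes $y_t=(1-B)^dx_t$, where
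$$x_t=\langle\boldsymbol\phi(u_t),\mathbf z_{t-1}\rangle+\varepsilon_t,\qquad \mathbf z_{t-1}=(1,x_{t-1},\dots,x_{t-p})^\top. \tag{1}$$
The noise is i.i.d., centered, and $\sigma^2$-subgaussian. As in the source, rewards before round 1 are zero. Policies are deterministic, so $u_t$ is measurable with respect to the $\sigma$-field $\mathcal F_{t-1}$ generated by $\varepsilon_1,\dots,\varepsilon_{t-1}$.

The learner has a finite grid $G_d\subset[0,1/2]$. A candidate $a\in G_d$ gives the reconstruction
$$x_t(a)=(1-B)^{-a}y_t=(1-B)^{d-a}x_t,\qquad \mathbf z_{t-1}(a)=(1,x_{t-1}(a),\dots,x_{t-p}(a))^\top.$$
In particular, $x_t(d)=x_t$ exactly.

### 2.2 Assumptions

**Assumption 2.1.** (Non-negativity). $\phi_i(u)\ge0$ for all $u\in\mathcal U$ and $i\in[\![p]\!]$.

**Assumption 2.2.** (Stability). $\sum_{i=1}^p\phi_i(u)\le\Gamma<1$ for all $u\in\mathcal U$.

**Assumption 2.3.** (Boundedness). $\phi_0(u)\le m$ for all $u\in\mathcal U$, where $m>0$.

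**Assumption 2.4.** (Long memory). $0<d<1/2$.

**Assumption 2.5.** (Identifiability). $d\in G_d$ and $\operatorname{Var}(\varepsilon_t)>0$.

The first four assumptions are the source's, except that we allow zero coefficients. The fifth is absent from the source's statement but is used in its proof. That proof takes Gaussian noise and asserts that the selected order converges to $d$, which on a finite grid requires $d\in G_d$. Section 5 shows that neither half of Assumption 2.5 can be dropped.

### 2.3 Policy and Regret

Let $\hat d_t$ be the order selected at round $t$, and let $\hat x_t=x_t(\hat d_t)$. Let $x_t^*$ follow (1) under the optimal policy, with the same noise. The regret is
$$\hat R(T)=\mathbb E\sum_{t=1}^T(x_t^*-\hat x_t).$$
Our proof works for any comparator policy, so we need no description of the optimal one.

### 2.4 On the Stochastic Properties of the Reward Process

Fix $\kappa\in(0,1)$ with $\kappa^p\ge\Gamma$. A maximum over an empty set is zero.

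**Lemma 2.6.** *(Contraction) Let $\mu_t,f_t\ge0$, with $\mu_t=0$ for $t\le0$ and $\mu_t\le\Gamma\max_{i\in[\![p]\!]}\mu_{t-i}+f_t$ for $t\ge1$. Then $\mu_t\le\sum_{s=1}^t\kappa^{t-s}f_s$.*

This follows by induction, since $\Gamma\le\kappa^i$ for $i\le p$.

Put $\eta=\log T$ and $\mathcal E_t=\{\max_{s\le t}|\varepsilon_s|\le\eta\}$. The event $\mathcal E_T$ holds w.o.p. Lemma 2.6 and the bound $|\psi_j(d-a)|\le1$ show that on $\mathcal E_t$, for $s\in[\![t]\!]$,
$$|x_s|\le X:=\frac{\max_u|\phi_0(u)|+\eta}{1-\kappa},\qquad |x_s(a)|\le sX. \tag{2}$$

For a candidate $a$ and parameters $\boldsymbol\theta=(\boldsymbol\theta(u))_{u\in\mathcal U}$, define the *misfit*
$$g_s(\boldsymbol\theta)=x_s(a)-\varepsilon_s-\langle\boldsymbol\theta(u_s),\mathbf z_{s-1}(a)\rangle.$$
For fixed $\boldsymbol\theta$ it is $\mathcal F_{s-1}$-measurable, because $\psi_0=1$. The next lemma says that no choice of parameters or actions can hide a wrong order.

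**Lemma 2.7.** *(Misfit) Under Assumptions 2.1–2.5, let $a\in G_d\setminus\{d\}$ and let $T$ be large. There are deterministic $k\in\mathbb N$ and $\gamma\in(0,1]$, with $k\lesssim1$ and $1/\gamma\lesssim1$, such that for every policy, every $r\ge0$, and every $\mathcal F_r$-measurable $\boldsymbol\theta$,*
$$\mathbb P\Big(\max_{r<s\le r+k}|g_s(\boldsymbol\theta)|\ge\gamma\ \Big|\ \mathcal F_r\Big)\ge\gamma\qquad\text{on }\mathcal E_r.$$

## 3 Algorithm

In this section, we restate `ARLM-UCB`. Fix $\lambda>0$. The ridge estimate from pairs $(\mathbf v_s,w_s)$ is $\mathbf V^{-1}\sum_s\mathbf v_sw_s$, where $\mathbf V=\lambda\mathbf I+\sum_s\mathbf v_s\mathbf v_s^\top$ is the Gram matrix. Ties are broken by any fixed rule.

**Selecting the order.** Let $\boldsymbol\phi_t(u,a)$ be the ridge estimate from the pairs $(\mathbf z_{s-1}(a),x_s(a))$ with $s\le t$ and $u_s=u$. The algorithm selects
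$$\hat d_t\in\arg\min_{a\in G_d}L_t(a),\qquad L_t(a)=\sum_{s=1}^t\big(x_s(a)-\langle\boldsymbol\phi_s(u_s,a),\mathbf z_{s-1}(a)\rangle\big)^2. \tag{3}$$
This is Equation (11) of the source, with its indicator referring to the action of the round being scored. The printed subscript, $u_t$, would collapse the sum over actions in that equation and score every observation with the model of the latest action. We treat it as a misprint and make no claim about that variant.

**Selecting the action.** Let $\hat{\mathbf z}_{t-1}=(1,\hat x_{t-1},\dots,\hat x_{t-p})^\top$. Let $\hat{\boldsymbol\phi}_t(u)$ and $\hat{\mathbf V}_t(u)$ be the ridge estimate and Gram matrix from the pairs $(\hat{\mathbf z}_{s-1},\hat x_s)$ with $s\le t$ and $u_s=u$. The action $u_t$ maximizes
$$\langle\hat{\boldsymbol\phi}_{t-1}(u),\hat{\mathbf z}_{t-1}\rangle+\beta_{t-1}(u)\|\hat{\mathbf z}_{t-1}\|_{\hat{\mathbf V}_{t-1}^{-1}(u)}+\mathcal B_t\Big(\|\hat{\boldsymbol\phi}_{t-1}(u)\|_{\hat{\mathbf V}_{t-1}^{-1}(u)}+\beta_{t-1}(u)\Big). \tag{4}$$
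With $\ell(t)=\log t\sqrt{\log(\log t+1)}$ and $\ell(0)=0$, the coefficients are $\mathcal B_t=\sqrt p\,t^{\hat d_{t-1}-1/2}\ell(t)$ and
$$\beta_t(u)=\sqrt{\lambda(m^2+1)}+\Big(\sqrt{p(m^2+1)}+\sqrt{p+1}\Big)t^d\ell(t)+\sigma\sqrt{2\log\tfrac1\delta+\log\det\big(\hat{\mathbf V}_t(u)/\lambda\big)}.$$
The source uses the true $d$ in $\beta_t$. Our proof applies unchanged if it is replaced by $\hat d_t$.

## 4 Regret Analysis

In this section, we state the identification result (Section 4.1), the concentration inequality it implies (Section 4.2), and the regret bound (Section 4.3). The proofs are in Appendix A.

### 4.1 Identification of the Fractional Differencing Rate

**Theorem 4.1.** *(Exact identification) Under Assumptions 2.1–2.5, there is a deterministic $\tau\lesssim1$ such that, w.o.p., $\hat d_t=d$ for all $\tau\le t\le T$.*

### 4.2 Concentration Inequality for the Parameter Vectors

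**Theorem 4.2.** *(Concentration) Under Assumptions 2.1–2.5, w.o.p., for all $t\le T$ and $u\in\mathcal U$,*
$$\|\hat{\boldsymbol\phi}_t(u)-\boldsymbol\phi(u)\|_{\hat{\mathbf V}_t(u)}\lesssim1.$$

The corresponding radius in the source grows like $t^d$. Ours does not, because at most $\tau+p$ samples carry a reconstruction error.

### 4.3 Regret Bound

**Theorem 4.3.** *Let $\delta=(2T)^{-1}$. Under Assumptions 2.1–2.5, the regret of* `ARLM-UCB` *satisfies $\hat R(T)\le T^{d+1/2+o(1)}$. In particular, for all sufficiently large $T$,*
$$\hat R(T)\le\frac{(p+1)^2(m+\sigma)\sqrt n\,T^{2d+1/2}\log^2(T)\log\log(T)}{(1-\Gamma)^2}. \tag{5}$$

Inequality (5) is the source's bound, with leading constant one. It follows from the first claim because $d>0$. The threshold on $T$ depends on the instance, as does the asymptotic rate on which the original proof rests. Example 5.3 shows that this dependence is unavoidable.

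## 5 On the Necessity of the Assumptions

In this section, we take $0<h<d<1/4$, so that the right side of (5) is $o(T)$. We use that $\sum_j\psi_j(h)$ converges absolutely to zero.

**Example 5.1.** (The grid must contain $d$). Take $n=1$, $p=0$, $\phi_0=m$, and $G_d=\{d-h\}$. Then $\mathbb Ex_t^*=m$, while $\mathbb E\hat x_t=m\sum_{j<t}\psi_j(h)\to0$. The regret is linear.

**Example 5.2.** (The noise must be nonzero). Take $n=p=1$, $\varepsilon_t=0$, $\boldsymbol\phi=(m,2h)$, $\lambda=m$, and $G_d=\{d-h,d\}$.

The increments of $x_t(d-h)/m$ are the coefficients of $(1-B)^h/(1-2hB)$. The first is 1. As $h\to0$, the rest are $h,-h/2,-h/3,\dots$, up to an error $o(h)$ in $\ell^2$. Inequality (8) below, with $\boldsymbol\theta=(0,1)$, gives
$$\sup_tL_t(d-h)/m^2\le1/m+1+\tfrac{\pi^2}{6}h^2+o(h^2).$$
For the true order, $x_1/m=1$ and $x_s/m=1+2h+O(h^2)$ for $2\le s\le5$. As $m\to\infty$, the ridge fits to these rescaled data tend to least-squares lines through the origin. The five residuals tend to $1$, $0$ and, up to $O(h^2)$, to $-h$, $-2h/3$, $-h/2$. Hence
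$$L_5(d)/m^2\to1+\tfrac{61}{36}h^2+O(h^3).$$
Since $61/36>\pi^2/6$ and $L_t(d)$ is nondecreasing, a small $h$ and a large $m$ give $\hat d_t=d-h$ for all $t\ge5$. As $x_t$ converges, $\hat x_t\to0$, while $x_t^*\ge m$. The regret is linear.

**Example 5.3.** (The threshold depends on the instance). Take $p=0$, $G_d=\{d\}$, two actions with means $m$ and $0$, and noise $\pm m$, so that $\sigma=m$. For fixed $T$ and small enough $m$, the exploration bonus makes the algorithm always choose a least-played action. The regret is then at least $m\lfloor T/2\rfloor$. Thus (5) cannot hold with both a universal constant and a universal threshold.

## 6 Conclusion

We proved the regret bound for `ARLM-UCB` by showing that its grid search becomes exact after a short initial phase. This replaces the ergodic and perturbation arguments of the original proof and lowers the exponent from $2d+1/2$ to $d+1/2+o(1)$. An order outside the grid requires a different algorithm, for instance one that refines its grid over time, and we leave this for future work.

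## A Omitted Proofs

Throughout, $T$ is sufficiently large. We use the following two inequalities.

**Azuma's inequality.** If $\xi_1,\dots,\xi_t$ are adapted, conditionally centered, and conditionally $v^2$-subgaussian, then $\mathbb P(\sum_s\xi_s\le-x)\le e^{-x^2/(2tv^2)}$ for $x>0$. Centered indicators qualify with $v=1/2$.

**Self-normalized inequality** (Abbasi-Yadkori et al. [2011], Theorem 1). Let $\mathbf v_s$ be $\mathcal F_{s-1}$-measurable vectors, let $\mathbf V_t=\lambda\mathbf I+\sum_{s\le t}\mathbf v_s\mathbf v_s^\top$, and let $\delta'\in(0,1)$. With probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{s\le t}\mathbf v_s\varepsilon_s\Big\|^2_{\mathbf V_t^{-1}}\le\sigma^2\Big(2\log\tfrac1{\delta'}+\log\det(\mathbf V_t/\lambda)\Big).$$

On $\mathcal E_T$, every Gram matrix $\mathbf V$ below has polynomially bounded entries by (2), so $\log\det(\mathbf V/\lambda)=O(\log T)$.

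### A.1 Proof of Lemma 2.7 for Noise with a Bounded Density

*Proof.* Condition on $\mathcal F_r$ and assume $\mathcal E_r$. Put $h=d-a$, so that $0<|h|<1/2$ and $\psi_j:=\psi_j(h)\ne0$. With $\Theta_u(B)=1-\sum_{i=1}^p\theta_i(u)B^i$, we have
$$g_s(\boldsymbol\theta)=\Theta_{u_s}(B)(1-B)^hx_s-\theta_0(u_s)-\varepsilon_s. \tag{6}$$
Set $\psi_j=0$ for $j<0$. For integers $i,j\ge0$, the definition of $\psi_j$ gives
$$\psi_{j-i}=\psi_j\,\omega_i(j),\qquad\text{where }\ \omega_i(\zeta)=\prod_{l=1}^i\frac{\zeta-l+1}{\zeta-l-h}. \tag{7}$$

Take $k=2p+2$ and $s=r+k$. Substituting (1) for $\varepsilon_s$ in (6) shows that $g_s(\boldsymbol\theta)$ equals one of $n$ fixed affine functions of $\boldsymbol\xi=(x_{s-1},\dots,x_{s-2p-1})$, one for each action. For action $u$ and $p<j\le2p+1$, the coefficient of $x_{s-j}$ is
$$c_j=\psi_j\Big(1-\sum_{i=1}^p\theta_i(u)\omega_i(j)\Big)=\frac{\psi_jP(j)}{\prod_{l=1}^p(j-l-h)},$$
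where $P$ is a polynomial of degree at most $p$.

Since $\omega_i(0)=0$ for $i\ge1$, the value $P(0)=\prod_{l=1}^p(-l-h)$ is nonzero and independent of $\boldsymbol\theta$. By Lagrange interpolation, it is a fixed linear combination of $P(p+1),\dots,P(2p+1)$. Hence $\max_j|c_j|\ge c$ for some $c=c(p,h)>0$.

The event $|g_s(\boldsymbol\theta)|<\gamma$ therefore places $\boldsymbol\xi$ in one of $n$ slabs, each meeting the cube $[-X,X]^{2p+1}$ in volume at most $(2\gamma/c)(2X)^{2p}$. By (2), $\boldsymbol\xi$ lies in this cube with probability $1-o(1)$. By (1), the density of $\boldsymbol\xi$ is a product of shifted noise densities, so it is bounded by a constant. With $\gamma=X^{-2p-1}$, the event has probability $o(1)$, which proves the claim. □

### A.2 Proof of Theorem 4.1

*Proof.* Fix $a\in G_d$. Let $\mathbf v_s\in\mathbb R^{n(p+1)}$ contain $\mathbf z_{s-1}(a)$ in the block of $u_s$ and zeros elsewhere. The ridge estimate $\boldsymbol\theta_t$ from $(\mathbf v_s,x_s(a))_{s\le t}$ stacks the vectors $\boldsymbol\phi_t(u,a)$. Let $\mathbf V_t$ be its Gram matrix, let $D_t=\log\det(\mathbf V_t/\lambda)$, and let $e_s=x_s(a)-\langle\boldsymbol\theta_s,\mathbf v_s\rangle$. Then $L_t(a)=\sum_{s\le t}e_s^2$.

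*Upper bound on the loss.* Let $\Phi_t$ be the ridge objective, which $\boldsymbol\theta_t$ minimizes. We have $\Phi_s(\boldsymbol\theta_s)=\Phi_{s-1}(\boldsymbol\theta_s)+e_s^2\ge\Phi_{s-1}(\boldsymbol\theta_{s-1})+e_s^2$. Summing over $s$ gives, for every $\boldsymbol\theta$,
$$L_t(a)\le\Phi_t(\boldsymbol\theta)=\lambda\|\boldsymbol\theta\|_2^2+\sum_{s\le t}\big(x_s(a)-\langle\boldsymbol\theta,\mathbf v_s\rangle\big)^2. \tag{8}$$
For $a=d$ and $\boldsymbol\theta=\boldsymbol\phi$, this reads $L_t(d)\le\sum_{s\le t}\varepsilon_s^2+O(1)$.

*Freezing the estimate on a block.* Now let $a\ne d$, and consider a block of rounds $(r,r']$. The normal equations give $\boldsymbol\theta_j-\boldsymbol\theta_{j-1}=\mathbf V_{j-1}^{-1}\mathbf v_je_j$. Hence, for $s$ in the block,
$$g_s(\boldsymbol\theta_r)+\varepsilon_s=e_s+\sum_{j=r+1}^s\mathbf v_s^\top\mathbf V_{j-1}^{-1}\mathbf v_j\,e_j.$$
Put $\nu_j=\|\mathbf v_j\|_{\mathbf V_r^{-1}}$. Since $\mathbf V_{j-1}\succeq\mathbf V_r$, we have $|\mathbf v_s^\top\mathbf V_{j-1}^{-1}\mathbf v_j|\le\nu_s\nu_j$. Taking Euclidean norms over the block and using Cauchy–Schwarz,
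$$\|g(\boldsymbol\theta_r)+\varepsilon\|_2\le(1+\|\nu\|_2^2)\,\|e\|_2\le\exp(D_{r'}-D_r)\,\|e\|_2. \tag{9}$$
The last step is $1+\operatorname{tr}\mathbf H\le\det(\mathbf I+\mathbf H)$ for the positive semidefinite matrix $\mathbf H=\mathbf V_r^{-1/2}(\mathbf V_{r'}-\mathbf V_r)\mathbf V_r^{-1/2}$.

*Lower bound on the loss.* Take $k$ and $\gamma$ from Lemma 2.7. Cut $[\![t]\!]$ into consecutive blocks of length $k$, the last possibly shorter. For $s$ in a block $(r,r']$, let $\bar g_s$ be $g_s(\boldsymbol\theta_r)$ clipped to $[-\eta,\eta]$. It is $\mathcal F_{s-1}$-measurable, and on $\mathcal E_T$,
$$|\bar g_s+\varepsilon_s|\le\min\{|g_s(\boldsymbol\theta_r)+\varepsilon_s|,\ 2\eta\}.$$
We square (9), use $\exp(-2x)\ge1-2x$, and sum over the blocks. On $\mathcal E_T$, this gives
$$L_t(a)\ge\sum_{s\le t}(\bar g_s+\varepsilon_s)^2-8k\eta^2D_t.$$

Call a full block $(r,r+k]$ successful if some $|\bar g_s|\ge\gamma$ in it, or if $\mathcal E_r$ fails. By Lemma 2.7, each full block is successful with conditional probability at least $\gamma$. Azuma's inequality and a union bound over $t$ show that, w.o.p., for all $t\le T$,
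$$\sum_{s\le t}\bar g_s^2\ge\gamma^2\big(\gamma\lfloor t/k\rfloor-\eta\sqrt t\big),\qquad\sum_{s\le t}\bar g_s\varepsilon_s\ge-\eta^2\sqrt t.$$
Expanding the square and subtracting the bound on $L_t(d)$, we obtain
$$L_t(a)-L_t(d)\ge\gamma^3t/k-C_T\sqrt t,\qquad C_T\lesssim1.$$
This is positive once $t>(C_Tk/\gamma^3)^2$, a threshold that is $\lesssim1$. A union bound over the grid completes the proof. □

### A.3 Proof of Theorem 4.2

*Proof.* Write $\hat x_s=\langle\boldsymbol\phi(u_s),\hat{\mathbf z}_{s-1}\rangle+\varepsilon_s+\chi_s$. Then
$$\hat{\mathbf V}_t(u)\big(\hat{\boldsymbol\phi}_t(u)-\boldsymbol\phi(u)\big)=-\lambda\boldsymbol\phi(u)+\sum_{s\le t:\,u_s=u}\hat{\mathbf z}_{s-1}\varepsilon_s+\sum_{s\le t:\,u_s=u}\hat{\mathbf z}_{s-1}\chi_s.$$
We bound each term in the $\hat{\mathbf V}_t^{-1}(u)$-norm, which is at most $\lambda^{-1/2}\|\cdot\|_2$. The first is $O(1)$. The second is $O(\log T)$ w.o.p., by the self-normalized inequality with $\mathbf v_s=\hat{\mathbf z}_{s-1}\mathbb 1_{\{u_s=u\}}$ and $\delta'=e^{-\eta^2}$. For the third, Theorem 4.1 gives $\chi_s=0$ for $s\ge\tau+p$. At most $\tau+p$ summands remain, and each is $\lesssim1$ by (2). □

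### A.4 Proof of the Upper Regret Bound

*Proof of Theorem 4.3.* We work on the intersection of $\mathcal E_T$ with the events of Theorems 4.1 and 4.2. By Lemma 2.6, $|\sum_t(x_t^*-\hat x_t)|=O\big(T^2(1+\max_{t\le T}|\varepsilon_t|)\big)$ always holds. The complement of the intersection therefore contributes $o(1)$ to the regret, by Cauchy–Schwarz.

Let $\rho_t=\max_u\langle\boldsymbol\phi(u)-\boldsymbol\phi(u_t),\mathbf z_{t-1}\rangle\ge0$. If $u_t^*$ is the comparator's action, then (1) gives
$$x_t^*-x_t\le\sum_{i=1}^p\phi_i(u_t^*)(x_{t-i}^*-x_{t-i})+\rho_t.$$
We apply Lemma 2.6 to $(x_t^*-x_t)^+$. Since $\hat x_t=x_t$ for $t\ge\tau$, the bounds (2) yield
$$\sum_{t\le T}(x_t^*-\hat x_t)\le\frac1{1-\kappa}\sum_{t\le T}\rho_t+2\tau^2X. \tag{10}$$

By (2), $\rho_t\lesssim1$, so the rounds $t\le\sqrt T$ contribute $\lesssim\sqrt T$. Let $t>\sqrt T$. Then $\hat{\mathbf z}_{t-1}=\mathbf z_{t-1}$ and $\mathcal B_t\lesssim t^{d-1/2}$. Moreover, $\beta_{t-1}(u)\ge T^{d/2}$ exceeds the radius in Theorem 4.2. With $w_t(u)=\|\mathbf z_{t-1}\|_{\hat{\mathbf V}_{t-1}^{-1}(u)}$, it follows that
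$$|\langle\hat{\boldsymbol\phi}_{t-1}(u)-\boldsymbol\phi(u),\mathbf z_{t-1}\rangle|\le\beta_{t-1}(u)w_t(u).$$

The factor multiplying $\mathcal B_t$ in (4) varies by $\lesssim1$ across actions. Indeed, its first term is $\lesssim1$ by Theorem 4.2, and $\beta_{t-1}(u)$ depends on $u$ only through a log-determinant. Comparing the index of $u_t$ with that of the maximizer in $\rho_t$ gives
$$\rho_t\lesssim\beta_{t-1}(u_t)w_t(u_t)+\mathcal B_t\lesssim T^dw_t(u_t)+t^{d-1/2}.$$

Round $t$ multiplies $\det\hat{\mathbf V}(u_t)$ by $1+w_t(u_t)^2$. Also $w_t(u_t)\lesssim1$ by (2), and $x\le(1+x)\log(1+x)$ for $x\ge0$. Therefore
$$\sum_{\sqrt T<t\le T}w_t(u_t)^2\lesssim\sum_{u\in\mathcal U}\log\det\big(\hat{\mathbf V}_T(u)/\lambda\big)\lesssim1.$$
Cauchy–Schwarz now gives $\sum_{t\le T}\rho_t\lesssim T^{d+1/2}$, and (10) completes the proof. □

## B Proof of Lemma 2.7 for General Noise

Without a density, we replace the volume bound by a comparison of two noise paths.

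*Proof.* Condition on $\mathcal F_r$, assume $\mathcal E_r$, and keep the notation of (6) and (7). Let $N=\lceil\sqrt{\log T}\rceil$, $M=3nN$, and $k=M+3N$, so that $X=O(N^2)$. Implied constants do not depend on $\boldsymbol\theta$, the policy, or the past.

Since the noise is not constant, there is $\iota\in(0,1)$ such that two independent copies satisfy $|\varepsilon-\varepsilon'|\ge\iota$ and $|\varepsilon|,|\varepsilon'|\le1/\iota$ with probability at least $\iota$. Draw an independent pair for each of the $k$ rounds. Form $2^M$ noise paths by taking either member in each of the first $M$ rounds, and the first member afterwards. Each path has the law of the true noise.

We claim that if all pairs satisfy these bounds, then $\max_s|g_s(\boldsymbol\theta)|\ge e^{-N}$ on some path. A union bound over the paths then proves the lemma with $\gamma=\min\{e^{-N},2^{-M}\iota^k\}=T^{-o(1)}$. Suppose the claim fails.

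*Two paths that end alike.* Since $2^M>n^{3N}$, two paths use the same actions in the last $3N$ rounds. Relabel time so that their noises first differ at time 0 and the last $3N$ rounds are $(M_0,M_0+3N]$, where $0\le M_0<M$. Put $J=M_0+N$, and let $\Delta_j$ be the difference between their values of $x_j$.

Then $\Delta_j=0$ for $j<0$, $|\Delta_0|\ge\iota$, and $|\Delta_j|\le2X$. After time $M_0$ the actions and noises agree, so Lemma 2.6 gives $|\Delta_j|\le2X\kappa^{j-M_0}/(1-\kappa)$.

Some action $u$ is played on a set $S$ of $K=\lceil N^{2/3}\rceil$ rounds in $(J+N,J+2N]$. Let $\Theta$ be $\Theta_u$ divided by the sum of its absolute coefficients, which is at least 1. Put $\alpha=\Theta(B)\Delta$ and $b=(1-B)^h\alpha$. The bounds on $\Delta$ and Equation (6) give
$$|\alpha_j|\le2X,\qquad|\alpha_j|\le e^{-\Omega(N)}\ \ (J\le j\le J+2N),\qquad|b_s|\le2e^{-N}\ \ (s\in S). \tag{11}$$
The equations $b_i=\Theta(B)(1-B)^h\Delta_i$, for $0\le i\le p$, form a triangular system for the coefficients of $\Theta$. Its diagonal is $\Delta_0$ and its entries are $O(X)$. Since $\Theta$ is normalized, there is an $i\in\{0,\dots,p\}$ with
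$$|b_i|\ge N^{-O(1)}. \tag{12}$$
We show that (11) contradicts (12).

*A rational function.* Let $F(\zeta)=\sum_{j=0}^{J-1}\alpha_j\omega_j(\zeta)$. By (7), $F(i)=b_i/\psi_i$, so $|F(i)|\ge|b_i|$. For $s\in S$, (7) and (11) give $|F(s)|\le e^{-\Omega(N)}$, since $|\psi_s|=\Omega(s^{-2})$.

The function $F$ is bounded at infinity and has at most simple poles, at the points $l+h$ with $1\le l<J$. For $l\le j$, the residue of $\omega_j$ at $l+h$ is
$$(1+h)\prod_{l'\in[\![j]\!]\setminus\{l\}}\Big(1+\frac{1+h}{l-l'}\Big)=O(J^3).$$
Hence all residues of $F$ are at most $N^{O(1)}$ in absolute value.

*A test function.* Let $C$ be the Chebyshev polynomial of degree $q=\lfloor K/(3n+2)\rfloor-p-1$, rescaled to $[p+\frac12,J]$. Then $|C|\le1$ on this interval. Since $i$ lies at distance at least $1/2$ from it,
$$|C(i)|\ge\tfrac12(1+J^{-1/2})^q=e^{\Omega(N^{1/6})}.$$
Define
$$H(\zeta)=\frac{(1-\zeta/J)^{K-q-p-1}}{\prod_{s\in S}(1-\zeta/s)},\qquad Q(\zeta)=C(\zeta)H(\zeta)\prod_{l=1}^p(\zeta-l-h).$$
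On $[0,J]$, Bernoulli's inequality gives $1-\zeta/s\ge(1-\zeta/J)^{J/s}$. Since $\sum_{s\in S}J/s\le K\frac{3n+1}{3n+2}\le K-q-p-1$, we have $0\le H\le1$ there. Also $H(i)\ge(1-p/J)^K\ge1/2$, so $|Q(i)|\ge e^{\Omega(N^{1/6})}$.

The function $F(\zeta)Q(\zeta)/(\zeta-i)$ is $O(|\zeta|^{-2})$ at infinity, so its residues sum to zero. They are as follows.

- At $i$, the residue is $F(i)Q(i)$.
- At $l+h$ with $l\le p$, the pole is cancelled by $Q$.
- At $l+h$ with $p<l<J$, we have $|Q|\le J^p$, so the residue has size at most $N^{O(1)}$.
- At $s\in S$, we have $|C(s)|\le e^{O(K)}$, $|1-s/J|\le2$, and $|1-s/s'|\ge1/s'$ for $s'\in S\setminus\{s\}$. The residue has size at most $N^{O(K)}e^{-\Omega(N)}\le1$.

Thus $|F(i)Q(i)|\le N^{O(1)}$, which gives $|b_i|\le e^{-\Omega(N^{1/6})}$. This contradicts (12). □
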